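# The Value of a Trusted Curator in Privacy-Preserving Transfer Learning for Community Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target network is to be clustered with the help of heterogeneous source networks. Each source is held by a trusted curator, who sees the whole network and may release any edge-differentially private message. For two-community block models, we determine the exponent of the minimax misclassification rate up to a constant factor, for any number of sources with individual signal strengths, privacy budgets and heterogeneity levels. The exponent has a phase transition at the Kesten–Stigum threshold *of each individual source*. Below the threshold, no one-shot mechanism contributes more than a constant times what randomized response contributes with no curator at all. Above it, a curator can contribute up to order $n$ times as much. One broadcast of a rough clustering of the target removes the transition. The lower bound rests on an information inequality in which the value of trust is bounded by the norm of the posterior covariance matrix, and on an exact cavity identity that controls this norm up to the threshold.

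## 1 Introduction

Several institutions often hold networks on one population, and a target network can be clustered more accurately by borrowing from the others. Guo, He, Chang and Ma (2025) studied this transfer problem under two privacy regimes. Their method `TransNet` trusts nobody and perturbs every edge by randomized response (RR). Their method `TransNetX` lets a trusted curator at each site compute an eigenspace from the raw network and release it with noise. They found that trust reduces the privacy cost to a second-order term.

That finding assumes that every source can be clustered consistently on its own. Their lower bound concerns eigenspace estimation under entrywise perturbation, and they leave the optimal misclassification rate open. Two questions therefore remain. How much can the best possible curator contribute to the target? Does the advantage of trust survive when the sources are individually weak, which is when pooling them matters most?

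We answer both questions for two communities. Let source $l$ have edge probabilities $\rho_l\pm\theta_l$ and privacy budget $\epsilon_l$. Let each of its labels differ from the target label with probability $\mu_l$. Put

$$\lambda_l=\frac{n\theta_l^2}{\rho_l(1-\rho_l)},\qquad \kappa_l=n\theta_l\epsilon_l,\qquad \Psi_\epsilon=e^{-\epsilon}(e^\epsilon-1)^2,$$

$$a_l=\frac{n\theta_l^2}{\rho_l+1/\Psi_{\epsilon_l}},\qquad b_l=\min\{\lambda_l,\ \kappa_l,\ \kappa_l^2,\ \log(1/\mu_l)\}.\tag{1}$$

The Kesten–Stigum threshold is $\lambda_l=1$. We show that the minimax misclassification rate is $\exp\{-\Theta(\lambda_0+\mathcal E)\}$. Here $\lambda_0$ is the signal strength of the target, and each source adds the following amount to $\mathcal E$.

| | $\lambda_l<1$ | $\lambda_l>1$ |
|---|---|---|
| One-shot release | $a_l$, attained by RR | $b_l$ |
| Release after feedback | $b_l$ | $b_l$ |

For $\lambda_l<1$ and $\epsilon_l\le1$, the ratio $b_l/a_l$ is of order $\min\{n,1/(\rho_l\epsilon_l^2)\}$. Suppose, for example, that $\lambda_0$ is a large constant and that the sources have average degree $\log^2n$ and budget $1$. One-shot protocols with risk $n^{-2}$ then need order $\log n$ sources if $\lambda_l=1.01$, and order $n/\log n$ sources if $\lambda_l=0.99$. With feedback, order $\log n$ sources suffice in both cases.

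There are three contributions.

- First, we prove a lower bound against arbitrary curators. A private message carries at most $\Lambda n\theta^2\Psi_\epsilon$ information about one label, where $\Lambda$ is the expected norm of the posterior covariance matrix. We show that $\Lambda=O(1)$ for every fixed $\lambda<1$.
- Second, we construct a mechanism that attains $b_l$ for every fixed $\lambda>1$, including budgets that vanish with $n$. It satisfies pure differential privacy on every input, whereas the guarantee of `TransNetX` holds with high probability under the model.
- Third, we show that one broadcast from the target attains the best exponent available to any sequential protocol, up to a constant factor.

### 1.1 Related work

Without privacy, exponential minimax rates are due to Zhang and Zhou (2016), and refinement of a rough clustering by voting is analyzed by Gao et al. (2017). Our heterogeneity model is that of Chen, Liu and Ma (2022). The detection threshold was established by Mossel, Neeman and Sly (2015, 2018) and Massoulié (2014). For growing degrees it was established by Deshpande, Abbe and Montanari (2017).

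For a single network, Hehir, Slavković and Niu (2022) analyze RR. Chen et al. (2023) analyze the exponential mechanism of McSherry and Talwar (2007) under edge privacy, and Klopp and Zadik (2026) do so under node privacy. Our Lemma 1 is a routine result of this type. Chen, Sridharan and Steurer (2026) obtain private weak recovery above the threshold in polynomial time, for every fixed degree and budget. Our Proposition 3 concerns growing degrees and is not computationally efficient, but it gives the optimal order of dependence on a vanishing budget.

Trusted local curators appear in federated transfer learning (Li, Tian, Feng and Yu, 2024) and federated PCA (Li, Cai, Xia and Zhang, 2024). Interaction is known to help in other private problems (Dagan and Feldman, 2020; Auddy, Cai and Chakraborty, 2026). It is also known that averaging local eigenvectors fails below the local spectral threshold (arXiv:2503.03123). That statement concerns one estimator, while ours covers all private messages of any length. We know of no earlier result locating a threshold in the value of a trusted curator.

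Fisher information bounds under privacy go back at least to Barnes, Chen and Özgür (2020), and the constant $\Psi_\epsilon$ appears in Asoodeh and Zhang (2024). Bounding a covariance matrix through an approximate inverse is the strategy of El Alaoui and Gaitonde (2024) for the Sherrington–Kirkpatrick model. Du et al. (2026) combine it with the cavity method for the planted version of that model. Both treat Gaussian couplings. For sparse Bernoulli couplings we use the Bethe Hessian of Saade, Krzakala and Zdeborová (2014) as the approximate inverse.

### 1.2 Organization

Section 2 formulates the problem. Sections 3 and 4 treat sources below and above the threshold. Section 5 gives the algorithm and the minimax rates, and Section 6 concludes. All proofs are in the Supplementary Materials.

## 2 Problem formulation

### 2.1 Notation

For $x\in\{\pm1\}^n$, let $\bar x$ be the average of its entries, let $x^c=x-\bar x\mathbf 1$, and let $x^i$ be $x$ with entry $i$ negated. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For laws with densities $p,p'$, put

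$$\mathrm{aff}=\int\sqrt{pp'},\qquad \mathrm{hel}^2=\int(\sqrt p-\sqrt{p'})^2=2-2\,\mathrm{aff}.$$

We fix $\eta\in(0,1/2]$. Constants $c,C,C_0$, and those implicit in $\asymp$ and $\lesssim$, depend only on $\eta$. Throughout, $n$ exceeds such a constant.

### 2.2 Data generating process

**Network model.** Let $P_y$ be the law of a graph with independent edges $A_{ij}\sim\mathrm{Bernoulli}(\rho+\theta y_iy_j)$, $i<j$. The target labels lie in $\mathcal X=\{x\in\{\pm1\}^n:|\bar x|\le n^{-1/3}\}$. The target network is $A_0\sim P_x$, with parameters $(\rho_0,\theta_0)$.

Independently for each $l\in[L]$, labels $y$ are formed by negating each entry of $x$ independently with probability $\mu_l$. Then $A_l\sim P_y$, with parameters $(\rho_l,\theta_l)$. The number $L$ is arbitrary, and all parameters other than the labels are known. We drop the index $l$ when discussing one source.

The loss is the misclassification rate $\mathrm{mis}(\hat x,x)=(1-|\hat x\cdot x|/n)/2$.

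**Assumption 1 (Sparsity and heterogeneity).** For all $l\ge0$, $0<\theta_l\le\rho_l\le1/3$. For $l\in[L]$, $\mu_l\le1/4$ and $n\rho_l\ge C_0\log n$, where $C_0$ is sufficiently large.

**Assumption 2 (Separation from the threshold).** For $l\in[L]$, $|\lambda_l-1|\ge\eta$.

**Assumption 3 (Rough target and budgets).** We have $\lambda_0\ge C_0$, and $\epsilon_l\ge n^{-1/2}$ for $l\in[L]$.

Assumption 3 is used only for upper bounds. For comparison, the conditions of Guo et al. imply $\lambda_l\gtrsim\log n$ for the target and, in `TransNetX`, for every source.

### 2.3 Differential privacy

A mechanism $K(\cdot\mid A)$ is *$(\epsilon,\delta)$-edge-DP* if $K(O\mid A)\le e^\epsilon K(O\mid A')+\delta$ for all events $O$ and all graphs $A,A'$ differing in one edge. For $\delta=0$ it is called *$\epsilon$-edge-DP*.

**Privacy model.** The analyst sees $A_0$ and receives one message $M_l$ from each curator. Public randomness is allowed.

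- In a *one-shot protocol*, $M_l$ is the output of an arbitrary $\epsilon_l$-edge-DP mechanism applied to $A_l$.
- In a *feedback protocol*, the mechanism may also depend on $A_0,M_1,\dots,M_{l-1}$. It must be $\epsilon_l$-edge-DP in $A_l$ for every value of these inputs.

Let $\mathcal R_{\rm one}$ and $\mathcal R_{\rm fb}$ denote $\inf\sup_{x\in\mathcal X}\mathbb E\,\mathrm{mis}(\hat x,x)$, with the infimum over estimators and over protocols of the given kind.

## 3 Sources below the threshold

In this section $y$ is uniform on $\{\pm1\}^n$, $A\sim P_y$, and $0<\theta\le\rho\le1/3$. Define

$$\Gamma(A)=\mathbb E[yy^\top\mid A],\qquad \Lambda=\mathbb E\|\Gamma(A)\|.$$

Write $KP_y$ for the law of the message given $y$. Our first result holds at every signal strength.

**Proposition 1 (Information inequality).** *For every $(\epsilon,\delta)$-edge-DP mechanism $K$ and every node $i$,*

$$\big\{\mathbb E\,\mathrm{hel}^2(KP_y,KP_{y^i})\big\}^{1/2}\le\big\{(1+\delta)\,\Lambda\,n\theta^2\Psi_\epsilon\big\}^{1/2}+6(n\theta\delta)^{1/2}.$$

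The label of node $i$ affects row $i$ of $A$ along the direction $y$. A curator who knows this direction can spend the whole budget on it, while RR spreads the budget over all $n$ directions. The quantity $\Lambda\in[1,n]$ measures how well the curator can guess the direction.

**Proposition 2 (Posterior covariance).** *Suppose $\lambda\le1-\eta$. Then $\Lambda\le C\sqrt n$. If also $n\rho\ge C_0\log n$, then*

$$\Lambda\le1+C\sqrt\lambda+Cn^{-2}.$$

**Remark 1.** RR keeps each entry with probability $e^\epsilon/(1+e^\epsilon)$. In the setting of the second bound, it has $\mathrm{hel}^2=(1+o(1))n\theta^2\Psi_\epsilon$ whenever $\rho\Psi_\epsilon\to0$. If also $\lambda\to0$, no $\epsilon$-edge-DP curator improves even the leading constant of this quantity.

## 4 Sources above the threshold

For strong sources it suffices to sample from

$$\pi_\beta(\sigma\mid A)\propto e^{\beta S(\sigma)},\qquad S(\sigma)=\sum_{i<j}(A_{ij}-\rho)\sigma_i\sigma_j,\qquad \sigma\in\{\pm1\}^n.$$

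This is $2\beta$-edge-DP, since one edge changes $S(\sigma)$ by one.

**Lemma 1.** *Suppose $\beta\le\theta/(8\rho)$ and $s:=n\theta\beta\ge20$. For every $y$, if $A\sim P_y$ and $\sigma\sim\pi_\beta$, then*

$$\mathbb E\,\mathrm{mis}(\sigma,y)\le3e^{-s/8},\qquad \mathbb P\{\mathrm{mis}(\sigma,y)>1/100\}\le2e^{-sn/800}.$$

Lemma 1 does not apply when $\lambda$ is near one or $\kappa$ is small. There we release an external field $\tau\in\{\pm1\}^n$, drawn with the free energy as its score:

$$K(\tau\mid A)\propto\Big\{\sum_{\sigma}\exp\big(G_A(\sigma)+h\,\tau\cdot\sigma\big)\Big\}^{\gamma},\qquad\gamma=\min\{1,\kappa/960\}.\tag{2}$$

Here $h>0$ is a small constant. If $\lambda>240$, we take $G_A=20S/(n\theta)$. Otherwise $G_A(\sigma)=\log (dP_\sigma/dQ)(A)$, where $Q$ is the Erdős–Rényi law with density $\rho$. The inner sum stays at a temperature at which the communities are visible, and the outer power $\gamma$ supplies the privacy.

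**Proposition 3.** *Suppose $\lambda\ge1+\eta$ and $n\rho\ge C_0\log n$. For every $\epsilon>0$, mechanism (2) is $\epsilon$-edge-DP. If $|\bar y|\le2n^{-1/3}$ and $A\sim P_y$, then*

$$\mathbb E(\tau\cdot y^c)^2\ge c\min\{1,\kappa^2\}\,n^2.$$

## 5 Algorithm and minimax rates

With $a_l,b_l$ as in (1), define

$$\mathcal E_{\rm one}=\sum_{l\in[L]:\,\lambda_l<1}a_l+\sum_{l\in[L]:\,\lambda_l>1}b_l,\qquad\mathcal E_{\rm fb}=\sum_{l\in[L]}b_l.$$

Put $\beta_l=\min\{\epsilon_l/2,\theta_l/(8\rho_l)\}$ and $s_l=n\theta_l\beta_l$, so that $s_l\asymp\min\{\kappa_l,\lambda_l\}$. The constant $s_*$ and the weights $\omega_l$ below are specified in the proof of Lemma S2.

**Algorithm 1.**

*Step 1 (Rough clustering).* The analyst draws $u\sim\pi_\beta(\cdot\mid A_0)$ with $\beta=\theta_0/(8\rho_0)$.

*Step 2 (Release).* Each source yields votes $v_{l,i}$, $i\in[n]$, as follows.

- (a) If $\lambda_l<1$ and there is no feedback, it applies RR. With $\hat A$ the entrywise debiased release, $v_{l,i}=\sum_{j\ne i}(\hat A_{ij}-\rho_l)u_j$.
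- (b) If $\lambda_l<1$ and there is feedback, it receives $u$ and releases $v_{l,i}=\sum_{j\ne i}(A_{l,ij}-\rho_l)u_j+\xi_i$. The $\xi_i$ are independent Laplace variables of scale $2/\epsilon_l$.
- (c) If $\lambda_l>1$ and $s_l<s_*$, it releases $\tau$ from (2), and $v_{l,i}=\tau_i^c(\tau^c\cdot u)/n$.
- (d) If $\lambda_l>1$ and $s_l\ge s_*$, it releases $\sigma\sim\pi_{\beta_l}(\cdot\mid A_l)$, and $v_{l,i}=\sigma_i\,\mathrm{sign}(\sigma\cdot u)$.

*Step 3 (Weighted voting).* If the relevant total $\mathcal E$ is below $\lambda_0$, output $u$. Otherwise output $\hat x_i=\mathrm{sign}(\sum_l\omega_lv_{l,i})$.

Every release is $\epsilon_l$-edge-DP. In case (b) this holds because one edge changes two coordinates by one each. Only case (b) requires the curator to know $u$.

Let $r_0=\min_{x\in\mathcal X,\,i}\sum_{A_0}\min\{P_x(A_0),P_{x^i}(A_0)\}$. This is the testing error for one target label when all the other labels are known.

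**Theorem 1 (One-shot protocols).** *Under Assumptions 1 and 2,*

$$\mathcal R_{\rm one}\ge c\,r_0\exp(-C\mathcal E_{\rm one}),\qquad r_0\ge\tfrac12e^{-4\lambda_0}.$$

*If Assumption 3 also holds, Algorithm 1 without feedback gives*

$$\mathcal R_{\rm one}\le C\exp\big(-c\min\{n,\ \lambda_0+\mathcal E_{\rm one}\}\big).$$

*Consequently, $\log(1/\mathcal R_{\rm one})\asymp\lambda_0+\mathcal E_{\rm one}$ whenever the right side is at most $n$.*

**Theorem 2 (Feedback protocols).** *Theorem 1 holds with $\mathcal R_{\rm fb},\mathcal E_{\rm fb}$ in place of $\mathcal R_{\rm one},\mathcal E_{\rm one}$. The upper bound is attained with a single broadcast of $n$ bits.*

**Remark 2.** The factor $r_0$ governs the minimax rate of the target alone (Zhang and Zhou, 2016). Sources below the threshold with budgets at most one improve that exponent by only $O(1+\sum_l\rho_l\epsilon_l^2)$ in a one-shot protocol. This remains true when their pooled raw data would determine every label.

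**Remark 3.** Approximate privacy does not remove the obstruction. If sources below the threshold use $(\epsilon_l,\delta_l)$-edge-DP mechanisms, the proof gives the lower bound of Theorem 1 with $a_l+n\theta_l\delta_l$ in place of $a_l$. The bound is unchanged when $\delta_l\le\theta_l\Psi_{\epsilon_l}$.

**Remark 4.** Without the degree condition, the first part of Proposition 2 bounds the contribution of a source below the threshold by $Cn^{3/2}\theta_l^2\Psi_{\epsilon_l}$. At bounded degree and budget, this is $O(n^{-1/2})$.

## 6 Conclusion

A trusted curator improves the order of the one-shot misclassification exponent only if its own network is above the Kesten–Stigum threshold. Below the threshold, RR is optimal up to a constant, and the gain from trust is recovered by letting the target speak first.

Our rates determine the order of the exponent, not its leading constant. The upper bounds use known parameters and samplers that we do not claim to be efficient. The critical window, the sharp order at bounded degree, and more than two communities remain open.

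---

# SUPPLEMENTARY MATERIALS

Section A proves the propositions and technical lemmas. Section B proves the theorems. Section C states the two published results that we use.

## A Proofs of propositions and technical lemmas

### Proof of Proposition 1

There are finitely many graphs, so we may work with densities $K(m\mid A)$ with respect to one measure. For $t\in[-1,1]$, let $\mathbb E_t$ refer to the model in which the pairs $\{i,j\}$ have edge probabilities $\rho+t\theta y_iy_j$ and all other pairs are unchanged. Put $p_t(m)=\mathbb E_t[K(m\mid A)\mid y]$. Then $p_1$ and $p_{-1}$ are the densities of $KP_y$ and $KP_{y^i}$.

Let $A^j$ be $A$ with the pair $\{i,j\}$ toggled. Differentiation gives

$$\dot p_t(m)=\theta y_i\sum_{j\ne i}y_j\,\mathbb E_t\big[(1-2A_{ij})\{K(m\mid A^j)-K(m\mid A)\}\,\big|\,y\big].\tag{S1}$$

Clip $K(m\mid A^j)$ to the interval $[e^{-\epsilon}K(m\mid A),e^\epsilon K(m\mid A)]$, and write the result as $r_jK(m\mid A)$. By privacy, clipping removes mass at most $\delta$ and adds mass at most $\delta$. Put $\phi_j(A,m)=(1-2A_{ij})(r_j-1)$. The inequality $(e^\epsilon-r_j)(r_j-e^{-\epsilon})\ge0$ says that $(r_j-1)^2\le\Psi_\epsilon r_j$. Hence, for every $A$,

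$$\int\|\phi(A,m)\|^2K(m\mid A)\le(1+\delta)n\Psi_\epsilon.\tag{S2}$$

By (S1), $\dot p_t=f_t+g_t$, where $\int|g_t|\le2n\theta\delta$ and

$$f_t(m)=\theta y_i\,\mathbb E_t[K(m\mid A)\,(y_{-i}\cdot\phi)\mid y].$$

Put $I_t=\int f_t^2/p_t$. By Cauchy–Schwarz, $I_t\le\theta^2\mathbb E_t[(y_{-i}\cdot\phi(A,M))^2\mid y]$. Now average over $y$. The message is independent of $y$ given $A$. With $\Gamma_t=\mathbb E_t[y_{-i}y_{-i}^\top\mid A]$, inequality (S2) therefore gives

$$\mathbb EI_t\le\theta^2\,\mathbb E_t[\phi^\top\Gamma_t\phi]\le(1+\delta)n\theta^2\Psi_\epsilon\,\mathbb E_t\|\Gamma_t\|.$$

For $t\ge0$, the graph at parameter $t$ is obtained from the graph at parameter $1$ by resampling each pair $\{i,j\}$ from $\mathrm{Bernoulli}(\rho)$ with probability $1-t$. So $\Gamma_t$ is a conditional expectation of a principal submatrix of $\Gamma$. Jensen's inequality gives $\mathbb E_t\|\Gamma_t\|\le\Lambda$. The same bound holds for $t<0$, because $(y_{-i},A)$ has the same law at $t$ and $-t$.

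Finally, put $\tilde p_t=p_t-\int_{-1}^tg_s\,ds+\int_{-1}^1|g_s|\,ds$. Then $\tilde p_t\ge p_t$, and its derivative in $t$ is $f_t$. Thus

$$\int\big(\sqrt{\tilde p_1}-\sqrt{\tilde p_{-1}}\big)^2\le\frac12\int_{-1}^1I_t\,dt,\qquad\int\big(\sqrt{\tilde p_t}-\sqrt{p_t}\big)^2\le\int|\tilde p_t-p_t|\le8n\theta\delta.$$

The triangle inequality in $L^2$, jointly in $(y,m)$, completes the proof. ∎

### Proof of Proposition 2

Let $\mathbb E_\sigma$ denote the uniform average over $\{\pm1\}^n$. Define

$$w_{ij}=\frac{\theta(A_{ij}-\rho)}{\rho(1-\rho)},\qquad F_\sigma=\frac{dP_\sigma}{dQ}=\prod_{i<j}(1+w_{ij}\sigma_i\sigma_j),\qquad Z=\mathbb E_\sigma F_\sigma,$$

with $w_{ii}=0$. The marginal law of $A$ is $P=Z\cdot Q$. With $N=\mathbb E_\sigma[F_\sigma\sigma\sigma^\top]$, we have $\Gamma=N/Z$ and $\Lambda=\mathbb E_Q\|N\|$. Under $Q$, the $w_{ij}$ are independent and centered, with variance $\lambda/n$. Therefore

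$$\mathbb E_QF_\sigma F_{\sigma'}\le\exp\{\lambda(\sigma\cdot\sigma')^2/(2n)\}.\tag{S3}$$

For independent uniform $\sigma,\sigma'$ and $0\le b<1$, we also use the sub-Gaussian bound $\mathbb E\exp\{b(\sigma\cdot\sigma')^2/(2n)\}\le(1-b)^{-1/2}$. In particular, $\mathbb E_QZ^2\le C$.

**Lemma S1.** *Let $\lambda\le1-\eta$ and $A\sim P$. Let $R$ be the inner product of two independent posterior samples. Then $\mathbb ER^4\le Cn^2$.*

*Proof.* We have $P(Z<z)\le z$ for all $z>0$. Take $z=e^{-\eta t/8}$, and apply (S3) and the sub-Gaussian bound with $b=1-\eta/2$:

$$\mathbb P(R^2>tn)\le z+z^{-1}\mathbb E_{\sigma,\sigma'}\big[e^{\lambda(\sigma\cdot\sigma')^2/(2n)}\,1\{(\sigma\cdot\sigma')^2>tn\}\big]\le Ce^{-\eta t/8}.$$

Integrating this tail proves the lemma. ∎

Since $\mathbb E\|\Gamma\|_F^2=\mathbb ER^2$, the bound $\Lambda\le C\sqrt n$ follows. Now suppose $n\rho\ge C_0\log n$. Then $|w_{ij}|\le\sqrt{\lambda/(n\rho)}=o(1)$.

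*Step 1: the approximate inverse.* Define the symmetric matrix $H$ by

$$H_{ii}=1+\sum_k\frac{w_{ik}^2}{1-w_{ik}^2},\qquad H_{ik}=-\frac{w_{ik}}{1-w_{ik}^2}\quad(k\ne i).$$

Let $\zeta=\eta^2/24$. Let $\mathcal G$ be the event that $\|(w_{ij})\|\le(2+\zeta)\sqrt\lambda$ and $|\sum_kw_{ik}^2-\lambda|\le\zeta\lambda$ for all $i$. For $C_0$ large, Lemma S3 and Bernstein's inequality give $Q(\mathcal G^c)\le n^{-6}$. Since $\|N\|\le nZ$,

$$\mathbb E_Q[\|N\|;\mathcal G^c]\le n(\mathbb E_QZ^2)^{1/2}n^{-3}\le Cn^{-2}.\tag{S4}$$

On $\mathcal G$, the matrix with entries $w_{ik}^3/(1-w_{ik}^2)$ has absolute row sums at most $\zeta\sqrt\lambda$. The smallest eigenvalue of $H$ is therefore at least

$$(1-\sqrt\lambda)^2-3\zeta\sqrt\lambda\ge\max\{\eta^2/8,\ 1-3\sqrt\lambda\}.$$

Thus $\|H^{-1}\|\le1+C\sqrt\lambda$ on $\mathcal G$.

*Step 2: an exact identity.* Fix $i$. Let $F_\sigma^{(i)}$ and $Z^{(i)}$ be the analogues of $F_\sigma$ and $Z$ for the graph without node $i$. Let $e_r$ denote the $r$th elementary symmetric polynomial, and put $U_r(\sigma)=e_r((w_{ik}\sigma_k)_{k\ne i})$.

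For $s=\pm1$ we have $ws/(1+ws)=(ws-w^2)/(1-w^2)$. Hence

$$(H\sigma)_i=\sigma_i\Big\{1-\sum_k\frac{w_{ik}\sigma_i\sigma_k}{1+w_{ik}\sigma_i\sigma_k}\Big\}.$$

Multiply by $\prod_k(1+w_{ik}\sigma_i\sigma_k)=\sum_r\sigma_i^rU_r$. The sum over $k$ counts each monomial of degree $r$ exactly $r$ times, so

$$F_\sigma\,(H\sigma)_i=F^{(i)}_\sigma\sum_{r\ge0}(1-r)\,\sigma_i^{r+1}U_r(\sigma).$$

The term $r=1$ vanishes. Put $\Xi=HN-ZI$, and note that $Z=\mathbb E_\sigma[F_\sigma^{(i)}\sum_{r\text{ even}}U_r]$. Averaging over $\sigma_i$ gives, for $j\ne i$,

$$\Xi_{ij}=-\mathbb E_\sigma\Big[F_\sigma^{(i)}\sigma_j\sum_{r\ge3\text{ odd}}(r-1)U_r\Big],\qquad\Xi_{ii}=-\mathbb E_\sigma\Big[F_\sigma^{(i)}\sum_{r\ge2\text{ even}}rU_r\Big].\tag{S5}$$

*Step 3: the remainder.* Let $\mathbb E^{(i)}$ average over row $i$ under $Q$. For two configurations, put

$$s=(\sigma_k\sigma_k')_{k\ne i},\qquad R=\sum_ks_k,\qquad T=|R|+\sqrt n.$$

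Independence gives $\mathbb E^{(i)}U_r(\sigma)U_{r'}(\sigma')=1\{r=r'\}(\lambda/n)^re_r(s)$.

For complex $z$ with $|z|=1/T$,

$$\Big|\prod_k(1+zs_k)\Big|^2\le\exp(2|R||z|+n|z|^2)\le e^2.$$

Cauchy's estimate yields $|e_r(s)|\le eT^r$. Moreover, $\lambda T/n\le1-\eta/2$ and $T^2\ge n$. Squaring (S5) and summing the series therefore gives

$$\mathbb E^{(i)}\sum_j\Xi_{ij}^2\le C\,\mathbb E_{\sigma,\sigma'}\Big[F^{(i)}_\sigma F^{(i)}_{\sigma'}\Big\{T\Big(\frac{\lambda T}n\Big)^3+\Big(\frac{\lambda T}n\Big)^2\Big\}\Big]\le\frac{C\lambda^2}{n^3}\,\mathbb E_{\sigma,\sigma'}\big[F^{(i)}_\sigma F^{(i)}_{\sigma'}T^4\big].$$

Divide by $Z^{(i)}$, average under $Q$, and apply Lemma S1 to the graph on $n-1$ nodes. This gives

$$\mathbb E_Q\Big[\sum_j\Xi_{ij}^2\Big/Z^{(i)}\Big]\le C\lambda^2/n.$$

The arithmetic–geometric mean inequality over the two values of $\sigma_i$ gives $Z\ge Z^{(i)}\prod_k(1-w_{ik}^2)^{1/2}$. On $\mathcal G$ this is at least $e^{-2}Z^{(i)}$. By Cauchy–Schwarz and $\mathbb E_QZ=1$,

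$$\mathbb E_Q[\|\Xi\|_F;\mathcal G]\le\big\{\mathbb E_Q[\|\Xi\|_F^2/Z;\mathcal G]\big\}^{1/2}\le C\lambda.$$

On $\mathcal G$ we have $N=H^{-1}(ZI+\Xi)$. Together with (S4), this gives $\Lambda\le(1+C\sqrt\lambda)(1+C\lambda)+Cn^{-2}$. ∎

### Proof of Lemma 1

We use the elementary bound

$$\mathbb Ee^{t\xi}\le\exp(t^2\,\mathrm{Var}\,\xi)\qquad\text{if }\mathbb E\xi=0\text{ and }|t\xi|\le1.\tag{S6}$$

Let $\sigma$ differ from $y$ in $k\le n/2$ coordinates. Then $\pi_\beta(\{\sigma,-\sigma\}\mid A)\le e^{\beta(S(\sigma)-S(y))}$. The difference $S(\sigma)-S(y)$ is a sum of $k(n-k)$ independent terms, each with mean $-2\theta$ and variance at most $8\rho$. By (S6),

$$\mathbb Ee^{\beta(S(\sigma)-S(y))}\le e^{(-2\beta\theta+8\beta^2\rho)k(n-k)}\le e^{-sk/2}.$$

Thus $\mathbb P(\mathrm{mis}=k/n)\le(en/k)^ke^{-sk/2}\le e^{-sk/8}$ whenever $k\ge ne^{-s/4}$. Since $e^{-s/4}<1/100$, summing over $k$ gives both claims. ∎

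### Proof of Proposition 3

*Privacy.* If $\lambda\le240$, then $\theta/\rho=o(1)$, and one edge changes $G_A(\sigma)=\log F_\sigma$ by at most $2\theta/\rho\le480/(n\theta)$. If $\lambda>240$, the change is $20/(n\theta)$. The unnormalized weights in (2) therefore change by a factor of at most $e^{480\gamma/(n\theta)}\le e^{\epsilon/2}$. This proves privacy.

*A gap.* We claim that there are constants $\alpha_0,c_1>0$ such that, with $P_y$-probability $1-o(1)$,

$$\sum_{|\sigma\cdot y|<\alpha_0n}e^{G_A(\sigma)}\le e^{-c_1n}\sum_\sigma e^{G_A(\sigma)}.\tag{S7}$$

For $\lambda>240$, this follows from Lemma 1 with $s=20$ and Markov's inequality.

Let $1+\eta\le\lambda\le240$. A Taylor expansion gives $\mathrm{KL}(P_\sigma\|Q)=(1+o(1))n\lambda/4$, uniformly in $\sigma$. For uniform labels, the mutual information between the labels and $A$ equals $\mathbb E_\sigma\mathrm{KL}(P_\sigma\|Q)-\mathbb E_P\log Z$. Lemma S4 thus gives $\mathbb E_P\log Z\ge4c_1n$ for some $c_1>0$. The constant is uniform in the parameters, since any sequence of values of $\lambda$ has a subsequence converging in $[1+\eta,240]$.

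The quantity $\mathbb E_{P_y}\log Z$ depends on $y$ only through $\bar y$. Under the optimal coupling, negating one label changes at most $2n\theta$ edges in expectation. It therefore changes this quantity by at most $4\lambda$. Hence $\mathbb E_{P_y}\log Z\ge4c_1n-O(n^{2/3})$ for our $y$. The Efron–Stein inequality gives $\mathrm{Var}_{P_y}(\log Z)\le4\lambda n$. So $Z\ge e^{3c_1n}$ with probability $1-o(1)$.

Choose $\alpha_0$ with $120\alpha_0^2\le c_1$. By (S3), $\mathbb E_{P_y}F_\sigma\le e^{c_1n}$ whenever $|\sigma\cdot y|<\alpha_0n$. By Markov's inequality, these configurations contribute at most $e^{2c_1n}$ to $Z$ with probability $1-o(1)$. This proves (S7).

*Correlation.* Fix $A$ satisfying (S7), and take $h=\min\{c_1/4,\alpha_0/8\}$. Let $Y(\tau)$ be the inner sum in (2). Let $Y_\pm(\tau)$ be its restrictions to $\pm\sigma\cdot y\ge\alpha_0n$.

The remaining terms form a fraction at most $e^{(2h-c_1)n}\le1/2$ of $Y(\tau)$. Hence $Y^\gamma\le2(Y_+^\gamma+Y_-^\gamma)$. Since $G_A$ is even, $Y_-(\tau)=Y_+(-\tau)$. It follows that $K(\tau\mid A)\ge\nu(\tau)/4$, where $\nu$ is the law proportional to $Y_+^\gamma$.

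Under $\nu$, the conditional mean of $\tau_i$ given the other coordinates is $\tanh(\gamma D_i)$, where

$$D_i=\tfrac12\log\{Y_+(\tau_i=1)/Y_+(\tau_i=-1)\}.$$

Let $\langle\cdot\rangle_\tau$ denote the Gibbs average defined by the sum $Y_+(\tau)$. As a function of a real variable $\tau_i$, $\log Y_+$ has derivative $h\langle\sigma_i\rangle_\tau$ and second derivative in $[0,h^2]$. Hence $|D_i|\le h$ and $|D_i-h\langle\sigma_i\rangle_\tau|\le h^2$. Consequently,

$$|\tanh(\gamma D_i)-\gamma h\langle\sigma_i\rangle_\tau|\le2\gamma h^2.$$

Every configuration in the sum $Y_+$ has $\sigma\cdot y^c\ge\alpha_0n/2$, and $\sum_i|y_i^c|\le n$. Therefore

$$\mathbb E_\nu[\tau\cdot y^c]\ge\gamma hn(\alpha_0/2-2h)\ge\gamma h\alpha_0n/4.$$

Thus $\mathbb E[(\tau\cdot y^c)^2\mid A]\ge(\gamma h\alpha_0n)^2/64$ on the event (S7). ∎

### The votes

**Lemma S2.** *Suppose Assumptions 1–3 hold. There are weights $\omega_l$, depending only on the parameters, with the following property. For every $x\in\mathcal X$, every fixed $u\in\{\pm1\}^n$ with $u\cdot x\ge0.98n$, and every $i$, the quantity $\mathbb E\exp(-\omega_lx_iv_{l,i})$ is at most $e^{-ca_l}$ in case (a), and at most $e^{-cb_l}$ in cases (b)–(d).*

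*Proof.* **Cases (a) and (b).** Put $V=n(\rho+1/\Psi_\epsilon)$ in case (a) and $V=n\rho+1/\epsilon^2$ in case (b). Put $g=n^2\theta^2/V\le\lambda<1$. Then $g=a_l$ in case (a), and $g\gtrsim\min\{\lambda,\kappa^2\}\ge b_l$ in case (b).

Given $y$, a debiased entry has variance at most $2\rho+1/\Psi_\epsilon$. Its two values differ by $(1+4/\Psi_\epsilon)^{1/2}\le V/(n\theta)$. In case (b), $n\theta/V\le\min\{1,\epsilon/2\}$, and the Laplace noise satisfies $\mathbb Ee^{t\xi_i}\le e^{8t^2/\epsilon^2}$ for $|t|\le\epsilon/4$. By (S6), in both cases,

$$\mathbb E\big[e^{t(v_i-\mathbb E[v_i\mid y])}\,\big|\,y\big]\le e^{8t^2V}\qquad\text{for }|t|\le n\theta/(2V).$$

The variable $x_i\mathbb E[v_i\mid y]=\theta x_iy_i\sum_{j\ne i}y_ju_j$ is bounded by $n\theta$ in absolute value. Its mean is $\theta(1-2\mu)^2(u\cdot x-u_ix_i)\ge n\theta/5$. Take $\omega=n\theta/(100V)$. Hoeffding's lemma gives

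$$\log\mathbb Ee^{-\omega x_iv_i}\le-\frac g{500}+\frac{8g+g^2/2}{10^4}\le-\frac g{1000}.$$

**Case (d).** By Hoeffding's inequality, except with probability $Ce^{-cn}$, both communities of $y$ have at least $n/3$ nodes and $y\cdot u\ge n/3$. Suppose this holds and $\mathrm{mis}(\sigma,y)\le1/100$. Then $v_i=\sigma_i'$, where $\sigma'$ is whichever of $\pm\sigma$ is closer to $y$.

Nodes within a community of $y$ are exchangeable. So the conditional probability that $\mathrm{mis}(\sigma,y)\le1/100$ and $\sigma'_i\ne y_i$ is at most $3\,\mathbb E[\mathrm{mis}(\sigma,y)\mid y]$. By Lemma 1 and $s\le n$,

$$\mathbb P(v_i\ne x_i)\le q:=\mu+Ce^{-cs}.$$

Fix $s_*\ge20$ so that $Ce^{-cs_*}\le1/12$, which gives $q\le1/3$. With $\omega=\frac12\log\{(1-q)/q\}$,

$$\mathbb Ee^{-\omega x_iv_i}\le2\sqrt{q(1-q)}\le\exp\big(-c\min\{s,\log(1/\mu)\}\big).$$

The last minimum is at least a constant multiple of $b_l$.

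**Case (c).** Here $s<s_*$, so $b_l\lesssim\min\{1,\kappa^2\}$.

Mechanism (2) is equivariant under node permutations. Thus the positive semidefinite matrix $\Sigma=\mathbb E[\tau^c\tau^{c\top}]$ is invariant under permutations that preserve $x$. It also annihilates $\mathbf 1$ and has entries bounded by $4$. Consequently,

$$\Sigma=\alpha\,x^cx^{c\top}+d_+\Pi_++d_-\Pi_-,\qquad0\le d_\pm\le8,\qquad\alpha=\frac{\mathbb E(\tau\cdot x^c)^2}{\|x^c\|^4}.$$

Here $\Pi_\pm$ projects onto the mean-zero vectors supported on the community $\pm$.

The same decomposition holds conditionally on $y$, with $y$ in place of $x$. With probability $1-o(1)$, we have $|\bar y|\le2n^{-1/3}$ and $y^c\cdot x^c\ge n/3$. For such $y$, Proposition 3 gives

$$\mathbb E[\tau^c\tau^{c\top}\mid y]\succeq c\min\{1,\kappa^2\}\,y^cy^{c\top}.$$

Hence $\alpha\gtrsim\min\{1,\kappa^2\}$. Assumption 3 gives $n\kappa^2\ge n^2\theta^2\ge2n\rho/3$, so $n\alpha\to\infty$.

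Now $X=x_iv_i$ satisfies $|X|\le2$, and

$$\mathbb EX=\frac{x_i(\Sigma u)_i}n\ge0.9\alpha-\frac{16}n\ge\frac\alpha2,\qquad\mathbb EX^2\le\frac{4u^\top\Sigma u}{n^2}\le4\alpha+\frac{32}n\le5\alpha.$$

With $\omega=1/20$, we get $\mathbb Ee^{-\omega X}\le1-\omega\alpha/2+5\omega^2\alpha\le e^{-\alpha/80}$. ∎

## B Main proofs

### Upper bounds in Theorems 1 and 2

Lemma 1 applies to the target with $s\ge\lambda_0/12\ge20$. So $u$ has risk at most $3e^{-\lambda_0/96}$, which settles the case $\mathcal E<\lambda_0$.

Suppose $\mathcal E\ge\lambda_0$. Except with probability $2e^{-n/40}$, we have $|u\cdot x|\ge0.98n$. Condition on such a $u$. The model and the loss are invariant under $x\mapsto-x$, so we may assume $u\cdot x>0$. The sources are independent of each other and of $u$. Lemma S2 and Markov's inequality give

$$\mathbb P(\hat x_i\ne x_i\mid u)\le\prod_l\mathbb E[e^{-\omega_lx_iv_{l,i}}\mid u]\le e^{-c\mathcal E}.$$

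The risk is therefore at most $e^{-c\mathcal E}+2e^{-n/40}$. ∎

### Lower bounds in Theorems 1 and 2

We bound an average risk, so we may condition on the public randomness.

*Step 1: reduction to one label.* Given an estimator, put $\tilde x_i=\hat x_i\,\mathrm{sign}(\sum_{j\ne i}\hat x_jx_j)$. If $\mathrm{mis}(\hat x,x)\le1/4$, all these signs agree, and $\tilde x$ has error fraction exactly $\mathrm{mis}(\hat x,x)$. In every case, its error fraction is at most $4\,\mathrm{mis}(\hat x,x)$.

Since $\tilde x_i$ does not use $x_i$, it is a test between $x$ and $x^i$. Let $B(x,i)$ be the infimum, over values of $A_0$, of the affinity between the conditional laws of $(M_1,\dots,M_L)$ under $x$ and $x^i$. We use $\min(pq,p'q')\ge\min(p,p')\min(q,q')$ and $\int\min(q,q')\ge\mathrm{aff}^2/2$. They show that the two error probabilities of the test sum to at least $r_0B(x,i)^2/2$.

Let $\mathcal X_i=\{x:x\in\mathcal X,\ x^i\in\mathcal X\}$, which contains at least half of the cube. With $x$ uniform on the cube, the maximal risk is at least

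$$\frac{r_0}{16}\min_i\mathbb E[B(x,i)^2;\mathcal X_i]\ge\frac{r_0}{32}\min_i\exp\{4\,\mathbb E\log B(x,i)\}.\tag{S8}$$

The last step is Jensen's inequality on $\mathcal X_i$, together with $B\le1$.

*Step 2: a pointwise bound for one source.* Fix an $\epsilon$-edge-DP mechanism. Let $B_l(x,i)$ be the affinity between its output laws under $x$ and $x^i$. The affinity is jointly concave, so

$$B_l(x,i)\ge\mathbb E[\mathrm{aff}(KP_y,KP_{y^i})\mid x].\tag{S9}$$

We have three lower bounds.

- The laws $\mathrm{Bernoulli}(\rho\pm\theta)$ have affinity at least $1-\lambda/n$, and $\lambda/n\le1/2$. By data processing, $\mathrm{aff}(KP_y,KP_{y^i})\ge e^{-2\lambda}$. The same computation for the target gives $r_0\ge e^{-4\lambda_0}/2$.
- The message depends on $x_i$ only through $y_i$. Hence $B_l\ge2\sqrt{\mu(1-\mu)}\ge\sqrt\mu$.
- If $\epsilon\le1$, then (S1) gives $|\dot p_t|\le n\theta(e^\epsilon-1)p_t\le2\kappa p_t$. So $|\log(p_1/p_{-1})|\le4\kappa$, and $\mathrm{aff}(KP_y,KP_{y^i})\ge1/\cosh(2\kappa)\ge e^{-2\min\{\kappa,\kappa^2\}}$.

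If $\epsilon>1$, then $\min\{\kappa,\kappa^2\}\ge2\lambda/3$, so the third bound is not needed. In all cases,

$$B_l(x,i)\ge e^{-Cb_l}\quad\text{for every }x,\ i\text{ and mechanism.}\tag{S10}$$

In a feedback protocol, integrate out $M_L,\dots,M_1$ in turn, applying (S10) each time. This gives $B\ge e^{-C\mathcal E_{\rm fb}}$, and (S8) proves Theorem 2.

*Step 3: one-shot sources below the threshold.* In a one-shot protocol, $B=\prod_lB_l$. Suppose $\lambda_l<1$. Then $\mathrm{aff}(KP_y,KP_{y^i})\ge e^{-2}$, so

$$-\log\mathrm{aff}(KP_y,KP_{y^i})\le\min\{2\lambda_l,\ \tfrac{e^2}2\,\mathrm{hel}^2(KP_y,KP_{y^i})\}.$$

If $x$ is uniform, so is $y$. By (S9), Jensen's inequality, and Propositions 1 and 2,

$$-\mathbb E\log B_l(x,i)\le C\min\{\lambda_l,\ n\theta_l^2\Psi_{\epsilon_l}\}\le C'a_l.$$

For sources with $\lambda_l>1$ we use (S10). Hence $-\mathbb E\log B\le C\mathcal E_{\rm one}$, and (S8) proves Theorem 1.

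Keeping the $\delta$ term of Proposition 1 in the last display gives Remark 3. Using $\Lambda\le C\sqrt n$ there gives Remark 4. ∎

## C Auxiliary lemmas

**Lemma S3** (Benaych-Georges, Bordenave and Knowles, 2020; Theorem 2.6 and (2.4) in the arXiv version). *Let $W$ be symmetric, with independent centered entries on and above the diagonal. Suppose $\mathbb EW_{ij}^2\le1/n$ and $|W_{ij}|\le1/q$, where $2\le q\le n^{1/13}$. Then, for universal constants $c,C$ and all $t\ge0$,*

$$\mathbb P\big(\|W\|\ge2+C\sqrt{\log n}/q+t\big)\le2e^{-cq^2t^2}.$$

We apply it to $(w_{ij})/\sqrt\lambda$ with $q=\min\{\sqrt{n\rho},n^{1/13}\}$.

**Lemma S4** (Deshpande, Abbe and Montanari, 2017, Theorem 1.1). *Let $y$ be uniform and $A\sim P_y$. Suppose $n\rho(1-\rho)\to\infty$ and $\lambda\to\lambda_\infty\in(1,\infty)$. Then $I(y;A)/n$ converges to a limit strictly smaller than $\lambda_\infty/4$.*

Their theorem gives the limit explicitly. We use only that it falls below $\lambda_\infty/4$ when $\lambda_\infty>1$.
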